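\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lk}{\mathcal{L}}

\begin{document}

\title{Consistent Deinterleaving of Renewal Process Mixtures\\ with Shared Symbols and Missing Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pinsolle, Goudet, Enderli, Lamprier and Hao showed that a penalized likelihood score separates a mixture of Markov renewal chains with probability tending to one. Their theorem needs disjoint sub-alphabets, positive transition probabilities, coprime sojourn times, and a receiver that loses no pulse. We prove a consistency theorem without these four conditions. From one unlabeled sequence, a penalized likelihood scheme almost surely recovers the number of emitters, their possibly overlapping sub-alphabets, their kernels and their detection probabilities. The only emitters that can be ambiguous are those that transmit independent frames on a fixed clock. We show that this ambiguity is intrinsic, and that the scheme then returns a simplest equivalent model. For disjoint sub-alphabets, we also prove that the original score has an exponentially small error probability under a condition that is necessary for the partition to be identifiable.
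\end{abstract}

\section{Introduction}

During a window $\llbracket 0,T\rrbracket$, a receiver records a sequence $z$ of symbols from a finite alphabet $\A$, together with their integer arrival times $t$. The record is obtained by merging the pulses of $m$ independent emitters. Emitter $e$ is a Markov renewal chain on a sub-alphabet $A_e\subset\A$, and some of its pulses may be lost. Two sub-alphabets may overlap or coincide. The task is to find $m$, the sets $A_e$ and the law of every emitter from the single sample $(z,t)$.

In electronic support measures the emitters are radars and the symbols are frequency channels. Overlapping sub-alphabets describe radars that share a channel. The pulses seen on one channel are then themselves a mixture, and the solution is no longer a partition of $\A$.

A first line of work keeps only the order of the pulses and uses the Interleaved Markov Process (IMP) of \cite{batu}. For disjoint sub-alphabets, Seroussi, Szpankowski and Weinberger \cite{ssw} analyzed the ambiguities of this model and gave a strongly consistent scheme. Shared symbols have been handled by expectation maximization \cite{minot} and by variational inference \cite{bao}. The latter work also allows missing observations, takes the number of sources as given, and derives a lower bound on the error probability for two binary sources.

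A second line of work uses the arrival times and models the data as a Mixture of Renewal Processes (MRP). Algorithms that assign pulses to sources are given in \cite{stowell,young}. Inverse problems for superposed renewal processes go back to \cite{amb}, and \cite{li} estimates an inter-arrival law common to all components. The closest result to ours is Theorem~2 of Pinsolle et al.\ \cite{pinsolle}. For disjoint sub-alphabets, without losses, and under assumptions $(\mathcal P)$, $(\mathcal Q)$ and $(\mathcal K)$ recalled below, it states that the true partition has the best score with probability tending to one. Its authors leave shared symbols as an open direction, and we know of no later theorem covering that case.

This paper extends their theorem to shared symbols and lost pulses, and sharpens it in its original setting.
\begin{itemize}
\item Theorem~\ref{th:id} determines exactly when two mixtures have the same law.
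\item Theorem~\ref{th:main}, the main result, gives almost sure consistency with an error bound for every mixture of irreducible emitters with bounded sojourn times. The scheme is given no bound on the number of emitters or on the sojourn times.
\item Theorem~\ref{th:part} concerns the unmodified score of \cite{pinsolle}. It replaces $(\mathcal P)$ and $(\mathcal K)$ by a necessary and sufficient condition, and convergence in probability by an exponential bound.
\end{itemize}
The main idea is that the generating polynomial of the mixture is the product of those of the emitters, and that the renewal property leaves these very few ways to factor further. Factoring the generating polynomial of a single count into probability polynomials is a classical and in general ambiguous problem; see \cite{klich} for a recent study. We use one group of variables per time step, together with the standard fact that the factors of a multi-affine polynomial have disjoint variables (see e.g.\ \cite{cosw}). The statistical part uses the finite-state viewpoint of \cite{ssw,pinsolle} and the coding approach to order estimation of \cite{kieffer,gb}.

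Section~\ref{sec:model} describes the model and its identifiability. Section~\ref{sec:scheme} presents the schemes and their consistency. Section~\ref{sec:ex} works through examples, and Section~\ref{sec:disc} discusses limitations. The proofs are in the appendix.

\section{Mixture of renewal processes}\label{sec:model}

\subsection{Markov renewal chains with missing pulses}

An \emph{emitter} is a triple $(A_e,Q^e,\rho_e)$ with $\emptyset\ne A_e\subset\A$.
\begin{itemize}
\item The kernel $Q^e_{i,j}(k)$ is the probability that a pulse $i\in A_e$ is followed by a pulse $j\in A_e$ after a sojourn time $k\ge1$. It has finite support, with largest sojourn time $L_e$, and the stochastic matrix $(\sum_kQ^e_{i,j}(k))_{i,j}$ is irreducible.
\item Each pulse is detected independently with probability $\rho_e\in(0,1]$.
\end{itemize}
A \emph{model} $\theta$ is a non-empty finite multiset of independent emitters.

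In \cite{pinsolle}, the $A_e$ partition $\A$, all $\rho_e$ equal $1$, and the kernels have the \emph{product form} $Q^e_{i,j}(k)=p^e_{i,j}q^e_i(k)$. Assumption $(\mathcal Q)$ says that the set $K^i$ of sojourn times of $i$ is the support of $q^e_i$. Assumption $(\mathcal P)$ requires all $p^e_{i,j}>0$. Assumption $(\mathcal K)$ requires $\gcd K_e=1$, where $K_e=\bigcup_{i\in A_e}K^i$.

We represent an emitter by a Markov chain on $A_e\times\{0,\dots,L_e-1\}$, where $(j,r)$ means that the next pulse is $j$ and is due in $r$ steps. From $(j,r)$ with $r\ge1$ the chain moves to $(j,r-1)$. From $(i,0)$ it moves to $(j,k-1)$ with probability $Q^e_{i,j}(k)$. The output is $X^e_t=i$ if the state is $(i,0)$ and the pulse is detected, and $X^e_t=*$ otherwise. The merged sequence $(z,t)$ is equivalent to the counts
\[
Y_t(a)=\#\{e: X^e_t=a\},\qquad a\in\A,\quad 0\le t\le T.
\]
In particular, simultaneous pulses are all recorded, even when they carry the same symbol.

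The chain of emitter $e$ has one closed class. Let $d_e$ be its period. A \emph{steady regime} is the chain indexed by $\Z$ whose state at time $0$ follows the invariant law conditioned on one of the $d_e$ cyclic classes, called the \emph{phase}. The law of $X^e$ is then invariant under the shift by $d_e$, and each symbol of $A_e$ is possible exactly at the times of one residue class modulo $d_e$. The law $P$ of $Y$ for a choice of phases is a \emph{steady law} of $\theta$.

We state all results for steady laws. Starting from given recurrent states amounts to conditioning on an event of positive probability, which only multiplies the error bounds by a constant. A stationary start amounts to drawing the phases at random.

\subsection{Uniqueness of the representation}

A \emph{train} is any random sequence $(X_t)_{t\in\Z}$ with values in $\A\cup\{*\}$. A time $t$ is \emph{active} if $\mathbb P(X_t\ne *)>0$. Appendix~\ref{app:prop} shows that the active times have a finest partition into sets $U$ whose restrictions $X_U$ are mutually independent. Each such $U$, together with the law of $X_U$, is an \emph{atom} of the train. Its \emph{span} is the smallest interval containing $U$. We call an emitter \emph{framed} if its train has more than one atom, and we then call these atoms \emph{bursts}.

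\begin{proposition}\label{prop:framed}
The sets of times of the atoms of an emitter do not depend on $\rho_e$. Moreover:
\begin{enumerate}
\item[(a)] The bursts of a framed emitter have pairwise disjoint spans of at most $d_e$ steps. Its train is therefore a sequence of i.i.d.\ frames of length $d_e$.
\item[(b)] A framed emitter of period $1$ has an i.i.d.\ train and $L_e=1$.
\item[(c)] If a framed emitter has a product kernel, every $K^i$ is a singleton.
\item[(d)] For a product kernel satisfying $(\mathcal P)$, we have $d_e=\gcd K_e$, and the emitter is framed if and only if it has a constant sojourn time and i.i.d.\ symbols.
\end{enumerate}
\end{proposition}

\noindent{\bf Assumption $(\mathcal F)$.} Every framed emitter has period $1$.
\medskip

By (d), assumptions $(\mathcal P)$ and $(\mathcal K)$ imply $(\mathcal F)$. By (c), for product kernels, $(\mathcal F)$ also holds as soon as every emitter has a symbol with two possible sojourn times.

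The \emph{structure} of a model is the list $M=(A_e,L_e)_{e\le m}$, and its \emph{complexity} is
\[
\kappa(M)=\sum_{e}|A_e|^2L_e .
\]
Let $\Theta(P)$ be the set of models that have $P$ as a steady law. Let $\kappa^*$ be their least complexity, and $\Theta^*(P)$ the set of those that attain it.

\begin{theorem}\label{th:id}
Let $P$ and $P'$ be steady laws of models $\theta$ and $\theta'$.
\begin{enumerate}
\item[(i)] $P=P'$ if and only if the trains of $\theta$ and those of $\theta'$ have, all together, the same atoms with the same multiplicities. In that case $\theta$ and $\theta'$ have the same unframed emitters, with the same multiplicities.
\item[(ii)] $\Theta(P)=\{\theta\}$ if and only if $\theta$ has no framed emitter.
\item[(iii)] If $\theta$ satisfies $(\mathcal F)$, then $\Theta^*(P)=\{\theta\}$.
\end{enumerate}
\end{theorem}

\section{Deinterleaving Scheme}\label{sec:scheme}

\subsection{Global model estimation with shared symbols}

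For a structure $M$, let $\Theta_M$ be the compact set of all parameters $(Q^e,\rho_e)_{e\le m}$, where $\rho_e\in[0,1]$ and $Q^e$ is a kernel on $A_e$ with sojourn times at most $L_e$. Reducible kernels are allowed here. Let $P_{\theta',s}$ be the law of $(Y_t)_{t\ge0}$ for the parameter $\theta'$ and the joint initial state $s$. For an observation $y=(y_0,\dots,y_T)$ and a weight $\beta_T>0$, put
\begin{equation}\label{eq:score}
\Lk_M(y)=\max_{\theta'\in\Theta_M}\max_sP_{\theta',s}(y),\qquad
C^T_M(y)=-\log\Lk_M(y)+\beta_T\,\kappa(M).
\end{equation}
The scheme returns a structure $\widehat M$ minimizing $C^T_M(y)$ among all structures, and a parameter $\widehat\theta$ attaining $\Lk_{\widehat M}(y)$. A minimizer exists: some structure has a finite score, $C^T_M\ge\beta_T\kappa(M)$, and each complexity is shared by finitely many structures.

The output is \emph{$\varepsilon$-correct} if some model of $\Theta^*(P)$, with its emitters suitably numbered, has structure $\widehat M$ and differs from $\widehat\theta$ by less than $\varepsilon$ in every coefficient. Let $\Lambda_T=2^{|\A|+1}(T+2)^4$.

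\begin{theorem}\label{th:main}
Let $P$ be a steady law of an arbitrary model $\theta$, and let $\varepsilon>0$. There are $c_1,c_2>0$ such that, whenever $\beta_T\ge\log(2\Lambda_T)$,
\begin{equation}\label{eq:main}
P(\text{the output is not $\varepsilon$-correct})\le 2\Lambda_T^{\kappa^*+1}e^{-\beta_T}+c_1e^{\kappa^*\beta_T/2-c_2T}.
\end{equation}
Suppose that $\beta_T/\log T\to\infty$ and $\beta_T/T\to0$. Then the bound is $e^{-(1-o(1))\beta_T}$, and almost surely the output is $\varepsilon$-correct for all large $T$.

In particular, under $(\mathcal F)$, almost surely $m$, the $A_e$ and the $L_e$ are eventually found exactly, and the estimates of all $Q^e$ and $\rho_e$ converge to their true values. Without $(\mathcal F)$, every unframed emitter is still recovered in this sense.
\end{theorem}

\subsection{The case of disjoint sub-alphabets}

Suppose now that the $A_e$ form a partition $\Pi$ of $\A$. The likelihood can then be replaced by counts. For $B\subset\A$, keep only the pulses with symbols in $B$. In this subsequence, let $N_i$ be the number of pulses $i$, and $N_{i,j}(k)$ the number of transitions from $i$ to $j$ with sojourn time $k$. Write $N_{i,j}=\sum_kN_{i,j}(k)$ and $N_i(k)=\sum_jN_{i,j}(k)$. We treat two settings.
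\begin{itemize}
\item[(A)] The kernels have product form, all $\rho_e=1$, and
\[
H_B=-\sum_{i,j}N_{i,j}\log\frac{N_{i,j}}{N_i}-\sum_{i,k}N_i(k)\log\frac{N_i(k)}{N_i}.
\]
\item[(B)] The kernels and the $\rho_e$ are arbitrary, and
\[
H_B=-\sum_{i,j,k}N_{i,j}(k)\log\frac{N_{i,j}(k)}{N_i}.
\]
\end{itemize}
Let $n$ be the number of observed pulses and fix $\gamma\ge0$. The score of a partition $\Pi'$ is
\[
C^T_{\Pi'}=H_{\Pi'}+\gamma|\Pi'|\log n,\qquad H_{\Pi'}=\sum_{B\in\Pi'}H_B ,
\]
and it is set to $+\infty$ if a block of $\Pi'$ contains two simultaneous pulses. Setting (A) is the model and the score of \cite{pinsolle}.
\medskip

\noindent{\bf Assumption $(\mathcal D)$.} Every framed emitter has one burst per period. If two framed emitters have the same period, the span of a burst of the first meets the span of a burst of the second.

\begin{theorem}\label{th:part}
In either setting, if $(\mathcal D)$ holds, there are $c_1,c_2>0$ such that
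\[
P\big(C^T_{\Pi'}-C^T_\Pi\ge c_2T\ \text{ for all }\Pi'\ne\Pi\big)\ge1-c_1e^{-c_2T}.
\]
Hence almost surely $\Pi$ is the unique minimizer for all large $T$. Conversely, if $(\mathcal D)$ fails in setting (A), then $P$ is also a steady law of a model of setting (A) with a different partition.
\end{theorem}

Since $(\mathcal F)$ implies $(\mathcal D)$, this contains the limit stated in \cite[Theorem~2]{pinsolle} for samples from the model. Under $(\mathcal P)$ alone, Proposition~\ref{prop:framed}(d) shows that $(\mathcal D)$ fails in just one situation: two emitters have i.i.d.\ symbols, the same constant sojourn time and different phases.

\section{Analysis of examples}\label{sec:ex}

\subsection{A single shared channel}

Let $\A=\{a\}$, so that the pulses carry no label at all. Take any number of renewal processes, each with at least two possible sojourn times and its own loss rate. Some of them may have the same law. By Proposition~\ref{prop:framed}(c) none is framed. Theorem~\ref{th:main} therefore recovers their number, their sojourn time laws and their loss rates from the arrival times alone.

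\subsection{Emitters that never collide}

Let one emitter send $a$ at even times and another send $b$ at odd times, both with sojourn times $\{2,4\}$. Assumption $(\mathcal K)$ fails, and no simultaneous pulses ever rule out the partition $\{\{a,b\}\}$. Neither emitter is framed, so Theorem~\ref{th:part} applies. If both sojourn times are instead constantly $2$, then $(\mathcal D)$ fails, and a single emitter alternating $a$ and $b$ produces the same data.

\subsection{Conditioned sequences}

Theorem~2 of \cite{pinsolle} has a second assertion, for sequences restricted to those that are possible under a competing partition $\Pi'$. We do not extend it, because it fails without a further hypothesis. Let $a$ and $b$ come from two emitters with sojourn times $\{1,2\}$, so that $(\mathcal P)$, $(\mathcal Q)$ and $(\mathcal K)$ hold, and let $\Pi'=\{\{a,b\}\}$. Any two consecutive time steps contain both $a$ and $b$. A sequence without simultaneous pulses must therefore alternate. On such a sequence $H_\Pi$ and $H_{\Pi'}$ are bounded. Thus $C^T_{\Pi'}-C^T_\Pi=-\gamma\log n+O(1)$, which is eventually negative when $\gamma>0$.

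\section{Discussion and Perspectives}\label{sec:disc}

Shared symbols and lost pulses do not prevent the recovery of Markov renewal emitters from one sequence. The only obstruction is the regrouping of independent bursts. When symbols are shared, it is the emitters that are recovered; the origin of an individual pulse may remain uncertain.

Our results are theoretical, and we report no simulations. The constants $c_1,c_2$ depend on the model and are not explicit. As in \cite{pinsolle}, the theorems concern an exact minimizer of the score. The score of setting (B) is a sum over blocks, so the memetic search of \cite{pinsolle} applies to it directly. In contrast, evaluating \eqref{eq:score} by the forward algorithm involves $\prod_e|A_e|L_e$ states, and we leave open the design of an efficient consistent algorithm for shared symbols. Finally, Theorems~\ref{th:id} and~\ref{th:main} use the fact that two identical simultaneous pulses are counted twice. A receiver that merges them calls for a different argument.

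\newpage
\appendix

\section{Proof of Proposition 1}\label{app:prop}

\subsection{Atoms of a train}

For a train $X$ and a finite $W\subset\Z$, define a real polynomial in the groups of variables $u_t=(u_{t,a})_{a\in\A}$ by
\[
F_W(u)=\mathbb E\prod_{t\in W}\Big(1+\sum_{a\in\A}u_{t,a}\mathbf 1\{X_t=a\}\Big).
\]
It has constant term $1$. Its total degree in the group $u_t$, for $t\in W$, is $1$ if $t$ is active and $0$ otherwise. Its coefficients determine the law of $X_W$. Hence the restrictions of $X$ to disjoint finite sets are mutually independent exactly when the polynomial of the union is the product of their polynomials.

Factor $F_W$ into irreducible polynomials with constant term $1$. Degrees in $u_t$ add under multiplication, so each active group appears in exactly one factor. The factors thus define a partition $\mathcal U_W$ of the active times of $W$. Setting the variables outside a class $U$ to zero shows that the factor of $U$ is $F_U$. Therefore
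\begin{equation}\label{eq:fact}
F_W=\prod_{U\in\mathcal U_W}F_U,\qquad\text{with every $F_U$ irreducible.}
\end{equation}
If $W\subset W'$, then $F_W=\prod_{U\in\mathcal U_{W'}}F_{U\cap W}$. By unique factorization, each class of $\mathcal U_W$ lies in a class of $\mathcal U_{W'}$. So ``belonging to the same class of some $\mathcal U_W$'' is an equivalence relation on active times.

The restrictions of $X$ to the equivalence classes are mutually independent, by \eqref{eq:fact}. No class splits into two non-empty parts $U_1,U_2$ with independent restrictions. Otherwise $F_W=F_{W\cap U_1}F_{W\setminus U_1}$ for all $W$, and no time of $U_1$ would be equivalent to a time of $U_2$. These classes are therefore the atoms.

\subsection{Atoms of a renewal train}

For an emitter, $X_t=a\in\A$ forces the state $(a,0)$. Its train thus has the following property.
\begin{quote}
(R) Given $X_t=a\in\A$, the sequences $(X_s)_{s<t}$ and $(X_{t+s})_{s>0}$ are independent, and the law of the second depends only on $a$.
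\end{quote}

\begin{proposition}\label{prop:span}
Distinct atoms of a train satisfying (R) have disjoint spans.
\end{proposition}

\begin{proof}
If two spans meet, a time $t$ of one atom lies strictly between two times of the other atom $U$. Choose $a\in\A$ with $\mathbb P(X_t=a)>0$. Given $X_t=a$, the parts of $X_U$ before and after $t$ are independent. But $X_U$ is independent of $X_t$, so these parts are independent without conditioning. This splits $U$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:framed}]
Losses replace $F_W(u)$ by $F_W(\rho_eu)$, which does not change $\mathcal U_W$. We may thus take $\rho_e=1$. Write $d=d_e$.

(a) The shift by $d$ permutes the atoms. If $U=U+d$, the span of $U$ is $\Z$, and $U$ is the only atom by Proposition~\ref{prop:span}. Otherwise the spans of $U$ and $U+d$ are disjoint, so each has at most $d$ steps. The frames are obtained by cutting just before the times $\min U+d\Z$. Note also that some burst contains a pulse almost surely. If not, arbitrarily long silences would be possible by independence.

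(b) The bursts are single time steps, so the train is i.i.d. By the last remark it has a pulse at every step.

(c) List the bursts in order as $(U_l)_{l\in\Z}$, with $U_{l+r}=U_l+d$. If $p^e_{i,j}>0$, every $k\in K^i$ can lead from $i$ to $j$. Hence all elements of $K^i$ are congruent modulo $d$. Let $i$ be a symbol that ends $U_0$ with positive probability.

First, $U_1$ contains a pulse almost surely. For $r=1$ this was noted in (a). For $r\ge2$, if $U_1$ could be silent, the pulse after $i$ could lie in $U_1$ and could also lie in $U_2$. This is impossible, since no time of $U_1$ is congruent to a time of $U_2$.

Next, the times of $U_1$ are pairwise incongruent, and $X_{U_1}$ is independent of $X_{U_0}$. So the first pulse of $U_1$ occurs at a deterministic time, which must be the active time $\min U_1$. The indexing was arbitrary, and we obtain:
\begin{equation}\label{eq:first}
\text{almost surely, every burst has a pulse at its first time step.}
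\end{equation}
After any pulse at a time $t\in U_l$, the next one therefore lies in $\llbracket t+1,\min U_{l+1}\rrbracket$. This interval has at most $d$ steps, so the sojourn time is determined by its residue.

(d) Since $p^e_{i,i}>0$, each element of $K_e$ is the duration of a cycle. Every cycle duration is a sum of such elements, so $d=\gcd K_e$, and the active times form one residue class. If the emitter is framed, its bursts are then single time steps, i.i.d.\ and never silent. The converse is clear.
\end{proof}

\section{Proof of Theorem 1}

\begin{proposition}\label{prop:ufd}
Two finite families of independent trains give the same law to the counts $Y$ if and only if they have the same atoms with the same multiplicities.
\end{proposition}

\begin{proof}
For a family $(X^e)$, the law of $Y_W$ is equivalent to the polynomial
\[
G_W(u)=\mathbb E\prod_{t\in W}\prod_{a\in\A}(1+u_{t,a})^{Y_t(a)}=\prod_eF^e_W(u).
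\]
This is the product of the polynomials of all the atoms restricted to $W$, which proves the ``if'' part.

Conversely, suppose that two families have the same $G_W$ for all $W$. Fix $t$ and let $W=\llbracket -N,N\rrbracket$ contain $t$. By \eqref{eq:fact}, $G_W$ has one irreducible factor involving $u_t$ for each train active at $t$. This factor encodes the class of $t$ in $\mathcal U_W$ and the law of the train on that class. Unique factorization gives a bijection, between the trains of the two families that are active at $t$, which preserves these classes and laws.

There are finitely many bijections, so one of them works for infinitely many $N$. As $N$ grows, the class of $t$ increases to the atom of $t$. This bijection thus matches the atoms containing $t$, with their laws. The multiplicity of an atom can be read at any one of its times, so the proof is complete.
\end{proof}

\begin{proposition}\label{prop:det}
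The law of the train of an emitter determines $(A_e,Q^e,\rho_e)$.
\end{proposition}

\begin{proof}
Let two emitters with detection probabilities $\rho\le\rho'$ have the same train law. The polynomials of their lossless trains satisfy $F'_W(u)=F_W((\rho/\rho')u)$. So the second lossless train is, in law, the first one with each pulse kept with probability $\rho/\rho'$. If $\rho<\rho'$ it has arbitrarily long silences, which is excluded. Hence $\rho=\rho'$ and the lossless trains have the same law. That law gives the possible symbols, and the kernel is the conditional law of the next pulse.
\end{proof}

\begin{proposition}\label{prop:regroup}
Let $X$ be a train made of independent bursts of lossless emitters, with pairwise disjoint spans. Assume that its law is invariant under the shift by $d$, that each of its symbols is possible in only one residue class modulo $d$, and that some burst contains a pulse almost surely. Then $X$ is the train of a lossless emitter in a steady regime.
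\end{proposition}

\begin{proof}
The conditional independence in (R) holds inside each burst, hence for $X$. The law of the future depends only on $a$, because the possible times of $a$ differ by multiples of $d$. The pulses thus form a Markov renewal chain, with sojourn times less than $2d$.

By independence of the bursts, any symbol can be followed later by any other, and a symbol can recur after exactly $d$ steps. So the kernel is irreducible and the period is $d$. The law of the state at time $0$ is invariant under $d$ steps, so it is a mixture of the $d$ phases. Only one phase has positive weight, since each symbol is confined to one residue class.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:id}]
(i) The equivalence is Proposition~\ref{prop:ufd}. By Proposition~\ref{prop:framed}(a), the infinite atoms are exactly the trains of the unframed emitters. Proposition~\ref{prop:det} identifies these emitters.

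(ii) If $\theta$ has no framed emitter, there is no finite atom. A model of $\Theta(P)$ then has no framed emitter either, and equals $\theta$ by (i).

Now let $e$ be framed, with lossless bursts $U_0,\dots,U_{r-1}$ in one period. Form one train from the translates of these bursts by even multiples of $d_e$, and another from the translates by odd multiples. By Proposition~\ref{prop:regroup}, both are emitters of period $2d_e$. Give both the detection probability $\rho_e$ and substitute them for $e$. The result is a model of $\Theta(P)$ with one more emitter.

(iii) Let $e_1,\dots,e_r$ be the framed emitters of $\theta$. Their trains are i.i.d.\ and $L_{e_j}=1$. Let $\theta'\in\Theta(P)$. It has the same unframed emitters as $\theta$. The atoms of $e_1,\dots,e_r$ at time $0$ belong to $r$ distinct framed emitters $f_1,\dots,f_r$ of $\theta'$, and $A_{f_j}\supset A_{e_j}$. So the complexity of $\theta'$ is at least that of $\theta$.

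In case of equality, $\theta'$ has no further emitter, $A_{f_j}=A_{e_j}$ and $L_{f_j}=1$. All symbols of $f_j$ are possible at time $0$, and some are then possible at time $1$. So $f_j$ has period $1$. Its train is i.i.d., with the same one-step law as that of $e_j$. Proposition~\ref{prop:det} gives $f_j=e_j$, hence $\theta'=\theta$.
\end{proof}

\section{Proof of Theorem 2}

We first show that an incorrect parameter of complexity at most $\kappa^*$ is singular with respect to the truth. We then turn this into an exponential bound. Larger complexities are excluded by the penalty.

\subsection{Ergodic properties of the mixture}

Let $\Delta$ be a common multiple of the periods of a model in a steady regime. At the times $\Delta\Z$, each emitter is an irreducible aperiodic chain on one cyclic class. The same is then true of the joint state on the product of these classes. By the convergence theorem for finite Markov chains, for every event $E$ involving finitely many times,
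\begin{equation}\label{eq:forget}
P\big(E\mid (Y_s)_{s<-N\Delta}\big)\longrightarrow P(E)\quad\text{uniformly as }N\to\infty.
\end{equation}
In particular, $P$ is ergodic for the shift by $\Delta$. Call a sequence \emph{typical} for $P$ if, for every finite word, its frequency at the positions $0,\Delta,2\Delta,\dots$ converges to its $P$-probability at position $0$. Then $P$-almost every sequence is typical for $P$. No sequence is typical for two different laws invariant under this shift.

From now on $\theta$ and $P$ are the true model and law. Let $\mathcal S$ be the set of joint states that have positive probability at some time.

\subsection{Structures of complexity at most $\kappa^*$}

For $\kappa(M)\le\kappa^*$, let $\Theta_M^\varepsilon$ be the set of $\theta'\in\Theta_M$ such that $(M,\theta')$ is not $\varepsilon$-correct. It is compact.

\begin{proposition}\label{prop:sing}
For $\theta'\in\Theta^\varepsilon_M$, any initial state $s'$ and any $s\in\mathcal S$, the laws $P_{\theta',s'}$ and $P_{\theta,s}$ are mutually singular.
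\end{proposition}

\begin{proof}
Take $\Delta=(\kappa^*)!\prod_ed_e$. A period is at most the number of states, so $\Delta$ is a multiple of every period met below. Let $\Omega$ be the set of sequences that are typical for some time shift of $P$. The law $P_{\theta,s}$ is obtained from the steady regime by a shift and by conditioning on an event of positive probability. Hence $P_{\theta,s}(\Omega)=1$.

Under $P_{\theta',s'}$, each component almost surely visits a state $(j,0)$ with $j$ in a closed irreducible class of symbols. Let $\tau$ be the first multiple of $\Delta$ by which all components have done so. Condition on $\tau$ and on the state at time $\tau$. Restrict each kernel to the class it has entered, and delete the components with detection probability $0$.

If nothing remains, the output is silent and is not in $\Omega$. Otherwise we obtain a model $\theta''$ started from recurrent states. The output is then almost surely typical for a steady law $P''$ of $\theta''$.

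Suppose that $P''$ is a shift of $P$. Shifting all phases shows that $\theta''\in\Theta(P)$, so its complexity is at least $\kappa^*\ge\kappa(M)$. But removing a component or a symbol, or lowering a largest sojourn time, strictly decreases the complexity. Hence $\theta''=\theta'$, and this is a model of $\Theta^*(P)$ with structure $M$. This contradicts $\theta'\in\Theta^\varepsilon_M$. Therefore $P_{\theta',s'}(\Omega)=0$.
\end{proof}

\begin{proposition}\label{prop:under}
If $\kappa(M)\le\kappa^*$, there are $c_1,c_2>0$ such that, for all $x\ge0$ and all $T$,
\[
P\Big(y:\sup_{\theta'\in\Theta^\varepsilon_M}\max_{s'}P_{\theta',s'}(y)\ge e^{-x}P(y)\Big)\le c_1e^{x/2-c_2T}.
\]
\end{proposition}

\begin{proof}
We combine Wald's compactness argument with the Hellinger affinity. Let $\mathcal Y$ be the finite set of values that the counts can take under $P$. Fix $\theta'\in\Theta_M^\varepsilon$.

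For $s\in\mathcal S$ and any $s'$, Proposition~\ref{prop:sing} gives events depending on the first $\ell$ times whose probabilities tend to $1$ under $P_{\theta,s}$ and to $0$ under $P_{\theta',s'}$. The Cauchy--Schwarz inequality, applied on these events and on their complements, yields
\[
\sum_{w\in\mathcal Y^\ell}\sqrt{P_{\theta,s}(w)P_{\theta',s'}(w)}\longrightarrow0\qquad(\ell\to\infty).
\]
Choose $\ell$ so that the sum of these quantities over all pairs $(s,s')$ is at most $1/4$. For a neighborhood $\mathcal O$ of $\theta'$ in $\Theta_M$, put
\[
g(w)=\max_{s\in\mathcal S}P_{\theta,s}(w),\qquad g_{\mathcal O}(w)=\sup_{\theta''\in\mathcal O}\max_{s'}P_{\theta'',s'}(w).
\]
Word probabilities are polynomials in the parameter. We can thus choose $\mathcal O$ so that $\sum_{w\in\mathcal Y^\ell}\sqrt{g(w)g_{\mathcal O}(w)}\le1/2$.

Cut $y$ into $b=\lfloor(T+1)/\ell\rfloor$ words $w_1,\dots,w_b$ of length $\ell$ and a remainder. The Markov property gives
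\[
P(y)\le\prod_lg(w_l),\qquad
\Lk_{\mathcal O}(y):=\sup_{\theta''\in\mathcal O}\max_{s'}P_{\theta'',s'}(y)\le\prod_lg_{\mathcal O}(w_l).
\]
Consequently
\[
P\big(\Lk_{\mathcal O}(y)\ge e^{-x}P(y)\big)\le e^{x/2}\sum_y\sqrt{P(y)\Lk_{\mathcal O}(y)}\le e^{x/2}|\mathcal Y|^\ell\,2^{-b}.
\]
Finitely many such neighborhoods cover $\Theta^\varepsilon_M$, and a union bound concludes.
\end{proof}

\subsection{Structures of larger complexity}

The next bound is the usual counting estimate of universal coding, used for order estimation as in \cite{kieffer,gb}.

\begin{proposition}\label{prop:over}
For every structure $M$, we have $\sum_y\Lk_M(y)\le(T+2)^{4\kappa(M)}$.
\end{proposition}

\begin{proof}
A path of component $e$ consists of its states on $\llbracket0,T\rrbracket$ and the detection marks of its pulses. The paths of all components determine $y$. Hence $\sum_y\Lk_M(y)$ is at most the product over $e$ of
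\[
\Sigma_e=\sum_{\text{paths}}\ \max_{Q^e,\rho_e}\mathbb P(\text{path}\mid\text{its initial state}).
\]
Put $\kappa_e=|A_e|^2L_e$. The probability of a path depends only on its $\kappa_e$ transition counts and its numbers of detected and lost pulses. Paths that share these counts and the initial state have a common maximizer, so together they contribute at most $1$. Thus $\Sigma_e\le\kappa_e(T+2)^{\kappa_e+2}\le(T+2)^{4\kappa_e}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\theta^*\in\Theta^*(P)$ have structure $M^*$. On the non-negative times, $P$ is a mixture of the laws $P_{\theta^*,s}$, so $\Lk_{M^*}(y)\ge P(y)$. Comparing the scores of $\widehat M$ and $M^*$ gives
\begin{equation}\label{eq:compare}
\Lk_{\widehat M}(y)\ge e^{(\kappa(\widehat M)-\kappa^*)\beta_T}P(y).
\end{equation}

Suppose that $\kappa(\widehat M)\le\kappa^*$ and that the output is not $\varepsilon$-correct. Then the event of Proposition~\ref{prop:under} occurs with $x=\kappa^*\beta_T$, for one of finitely many structures. This gives the second term of \eqref{eq:main}.

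Now let $\kappa(M)=\kappa^*+j$ with $j\ge1$. By \eqref{eq:compare} and Proposition~\ref{prop:over},
\[
P(\widehat M=M)\le e^{-j\beta_T}\sum_y\Lk_M(y)\le e^{-j\beta_T}(T+2)^{4(\kappa^*+j)}.
\]
A structure of complexity $k$ is determined by a composition $(\kappa_e)$ of $k$ and at most $k$ subsets of $\A$. There are thus at most $2^{(|\A|+1)k}$ of them. Since $\Lambda_Te^{-\beta_T}\le1/2$,
\[
P\big(\kappa(\widehat M)>\kappa^*\big)\le\sum_{j\ge1}\Lambda_T^{\kappa^*+j}e^{-j\beta_T}\le2\Lambda_T^{\kappa^*+1}e^{-\beta_T}.
\]
This proves \eqref{eq:main}. Under the growth conditions on $\beta_T$, the bound is $e^{-(1-o(1))\beta_T}$, which is summable. We apply the Borel--Cantelli lemma for each rational $\varepsilon>0$. The last two assertions then follow from Theorem~\ref{th:id}(iii) and~(i).
\end{proof}

\section{Proof of Theorem 3}

A wrong partition can create unbounded sojourn times, so the compactness argument above does not apply as it stands. We work with hazard rates instead.

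We say that an event is \emph{overwhelming} if its complement has $P$-probability at most $c_1e^{-c_2T}$ for some $c_1,c_2>0$. We use the Azuma--Hoeffding inequality: a martingale started at $0$, with at most $T$ increments bounded by $1$, ends at distance at least $x$ from $0$ with probability at most $2e^{-x^2/(2T)}$.

\begin{proposition}\label{prop:word}
Let $w$ be a finite word that has positive probability at some position. There is $\eta>0$ such that, in any given window of length $T$, the event that $w$ occurs at least $\eta T$ times is overwhelming.
\end{proposition}

\begin{proof}
By ergodicity, $w$ eventually occurs from every state of the finite set $\mathcal S$. So there are $\ell$ and $p_0>0$ such that, from every such state, $w$ occurs within $\ell$ steps with probability at least $p_0$. The number of occurrences then dominates a binomial variable with parameters $\lfloor T/\ell\rfloor$ and $p_0$.
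\end{proof}

Assume $(\mathcal D)$. There are finitely many partitions, so we may fix $\Pi'\ne\Pi$. If a block of $\Pi'$ has simultaneous pulses with positive probability, then $C^T_{\Pi'}=+\infty$ is overwhelming by Proposition~\ref{prop:word}. We therefore assume that this does not happen. The pulses of each $B\in\Pi'$ then form a train $X^B$.

\subsection{A finite witness against a wrong partition}

The \emph{context} at time $t$ records, for every block of $\Pi$ and every block of $\Pi'$, the symbol and the age of its last observed pulse before $t$. Let $\mathcal C$ be the countable set of contexts that have positive probability at some time. By (R) and the independence of the emitters, the law of $Y_t$ given the past is a function $p(\cdot\mid\sigma)$ of the context $\sigma$. We view it as a law on the finite set $\mathcal V=\prod_{B\in\Pi'}(B\cup\{*\})$.

A \emph{hazard family} $h$ gives a law $h_B(\cdot\mid i,k)$ on $B\cup\{*\}$ for each $B\in\Pi'$, each $i\in B$ and each age $k\ge1$. Writing $v^B$ and $\sigma^B$ for the components of block $B$, put
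\[
p_h(v\mid\sigma)=\prod_{B\in\Pi'}h_B(v^B\mid\sigma^B).
\]
Independent Markov renewal chains on the blocks of $\Pi'$, with arbitrary kernels, have conditional laws of this form.

\begin{proposition}\label{prop:witness}
There are a finite $\mathcal C_0\subset\mathcal C$ and $\delta>0$ such that, for every $h$, some $\sigma\in\mathcal C_0$ and $v\in\mathcal V$ satisfy $|p_h(v\mid\sigma)-p(v\mid\sigma)|\ge\delta$.
\end{proposition}

\begin{proof}
Hazard families form a compact product of simplices, on which each $p_h(v\mid\sigma)$ is continuous. It is therefore enough to show that no $h$ satisfies $p_h=p$ on all of $\mathcal C$.

Suppose that one does. Given the past before any time, the trains $X^B$ then evolve independently, each from its own last symbol and age according to $h_B$. So each $X^B$ satisfies (R). Letting the conditioning time tend to $-\infty$ and using \eqref{eq:forget} shows that the $X^B$ are independent. By Proposition~\ref{prop:ufd}, the families $(X^B)$ and $(X^e)$ have the same atoms.

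Under $(\mathcal D)$, every symbol of $A_e$ is possible in every atom of $X^e$. Hence each $A_e$ lies in a block of $\Pi'$. As $\Pi'\ne\Pi$, some block $B$ contains two sub-alphabets $A_e$ and $A_f$. The atoms of $X^e$ and $X^f$ are then distinct atoms of $X^B$, so their spans are disjoint by Proposition~\ref{prop:span}. Both emitters are therefore framed, and $(\mathcal D)$ gives $d_e\ne d_f$.

Let $a\in A_e$ be possible at time $t$, and $b\in A_f$ at a time $t'>t$. By the independence of $e$ and $f$, we have $P(X^B_{t'}=b\mid X^B_t=a)>0$. Since $a$ is also possible at $t+d_e$, property (R) for $X^B$ makes $b$ possible at $t'+d_e$. So $d_f$ divides $d_e$. By symmetry $d_e=d_f$, a contradiction.
\end{proof}

\subsection{Comparison of the scores}

Let $T\ge2$ and $T'=\lfloor T/2\rfloor$. For $\sigma\in\mathcal C_0$, let $n_\sigma$ count the times $t\le T'$ at which the context is well defined, equals $\sigma$, and refers only to pulses in $\llbracket0,t-1\rrbracket$. Let $n_{\sigma,v}$ count those of these times with $Y_t=v$. Define
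\begin{align*}
E_1&=\big\{n_\sigma\ge\eta T\text{ and }|n_{\sigma,v}-p(v\mid\sigma)n_\sigma|\le\delta\eta T/2\ \text{ for all }\sigma\in\mathcal C_0,\ v\in\mathcal V\big\},\\
E&=E_1\cap\big\{\text{every symbol occurs in }\llbracket T'+1,T\rrbracket\big\}.
\end{align*}
Each context of $\mathcal C_0$ is forced by a finite word of positive probability. By Proposition~\ref{prop:word} and the Azuma--Hoeffding inequality, $E$ is overwhelming for a small fixed $\eta>0$.

Let $P'$ be the law of independent Markov renewal chains on the blocks of $\Pi'$, with arbitrary kernels and prescribed first pulses. Let $h$ be their hazard family, and take $(\sigma,v)$ from Proposition~\ref{prop:witness}. Under $P'$, the quantity $n_{\sigma,v}-p_h(v\mid\sigma)n_\sigma$ is a sum of at most $T$ martingale increments bounded by $1$. On $E_1$ its absolute value is at least $\delta\eta T/2$. Hence, uniformly in the kernels and the first pulses,
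\begin{equation}\label{eq:alt}
P'(E_1)\le2e^{-\alpha T},\qquad\alpha=\delta^2\eta^2/8 .
\end{equation}

We now consider sequences $y$ with no simultaneous pulses inside a block of $\Pi'$. The \emph{type} of $y$ consists of the first pulse (symbol and time) of each block and all its counts $N_{i,j}(k)$. We count types as in \cite{cs}. For each $(i,j)$ we have $\sum_kkN_{i,j}(k)\le T$, so at most $\sqrt{2T}$ of these counts are non-zero. There are thus $e^{O(\sqrt T\log T)}$ types.

Fix a type. Let $P'$ have its first pulses and its maximum likelihood kernels, obtained by normalizing the counts of each row. Rows without data are chosen arbitrarily. For $y\in E$ of this type, let $\Gamma_y$ be the event that each chain begins with the pulses of its block in $y$. Three facts hold.
\begin{itemize}
\item $e^{-H_{\Pi'}(y)}\le P'(\Gamma_y)$. In both settings the left side is the product of the transition weights of $y$ under sub-stochastic kernels, and the right side is the maximum of such products.
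\item The events $\Gamma_y$ are disjoint, because the type fixes the number of pulses of each block.
\item $\Gamma_y\subset E_1$, because $E_1$ depends only on the times up to $T'$ and every block of $y$ has a pulse after $T'$.
\end{itemize}
Summing over the types and using \eqref{eq:alt}, we get
\begin{equation}\label{eq:sum}
\sum_{y\in E}e^{-H_{\Pi'}(y)}\le e^{-\alpha T+O(\sqrt T\log T)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:part}]
By (R), the detected pulses of each emitter form a Markov renewal chain, whose kernel has product form in setting (A). So $P(y)$ is at most the product of the true probabilities of the observed transitions. This is at most the maximum of that product over product kernels in setting (A), or over all kernels in setting (B).

This maximum differs from $e^{-H_\Pi(y)}$ only through the last symbol $i$ of each emitter, for which $H_\Pi$ divides by $N_i$ rather than $N_i-1$. That costs at most two factors $(1-1/N_i)^{N_i-1}\ge e^{-1}$ per emitter. Hence $P(y)\le e^{2m-H_\Pi(y)}$. With \eqref{eq:sum},
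\[
P\big(E\cap\{H_{\Pi'}-H_\Pi\le\alpha T/2\}\big)\le e^{2m+\alpha T/2}\sum_{y\in E}e^{-H_{\Pi'}(y)}\le e^{-\alpha T/2+O(\sqrt T\log T)}.
\]
The event $E$ is overwhelming, and on it the penalties are $O(\log T)$. So $C^T_{\Pi'}-C^T_\Pi\ge\alpha T/4$ is overwhelming. This proves the exponential bound. The almost sure statement follows from the Borel--Cantelli lemma.

For the converse, suppose that $(\mathcal D)$ fails in setting (A).

\textit{First case.} Some framed emitter $e$ has $r\ge2$ bursts per period. These use disjoint sets of symbols, since each symbol has one residue class. Split $e$ into $r$ trains, each repeating one burst with period $d_e$.

\textit{Second case.} Two framed emitters have the same period, and all their bursts have disjoint spans. Merge them into one train.

In both cases the law of $Y$ is unchanged and the partition is different. By \eqref{eq:first} and Proposition~\ref{prop:regroup}, the new trains are lossless emitters in a steady regime. By Proposition~\ref{prop:framed}(c), a symbol either always ends its burst or never does. If it never does, it keeps its deterministic sojourn time. If it always does, then by \eqref{eq:first} the next pulse is at the first step of the next burst of the new train. Every sojourn time is thus determined by the current symbol, so the new kernels have product form. The new model belongs to setting (A), as required.
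\end{proof}

\end{document}
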